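# Sharp corrections to random walk approximations of optimal stopping boundaries in one and several dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Brownian optimal stopping problems in $\mathbb R^d$ with a compact, regular free boundary. They are approximated by a random walk with time step $\delta$, initialized to within $O(\delta)$. The steps may be skewed and need only a finite fourth moment, suitably weighted if the data grow. Away from the initialization time, we show that Chernoff's correction, supplemented by a skewness term, has a remainder of order $\delta^{3/4}$. We compute its coefficient from the speed and curvatures of the boundary and the span of the steps in the normal direction. Under additional conditions we also find the limit of the normalized error in the value function. An application gives the $S_n/n$ boundary to within $o(n^{-1/4})$ for every standardized distribution with a finite fourth moment.

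*Keywords:* Optimal stopping; free boundary; continuity correction; random walk; renewal theory

*2020 Mathematics Subject Classification:* Primary 60G40; Secondary 60G50, 60K05, 35R35

## 1. Introduction

Replacing Brownian motion by a random walk with time step $\delta$ displaces an optimal stopping boundary by an amount of order $\sqrt\delta$. For one model payoff, the displacement was found by Chernoff [1] for normal steps, by Chernoff and Petkau [2] for dichotomous steps, and by Hogan [11] for general steps. Lai, Yao and AitSahlia [16, Theorem 3.1] treated general payoffs in one dimension. They assumed that the standardized step $X$ has an exponential moment and that $\mathrm EX^3=0$. For a suitably initialized backward induction, confined to a window around the boundary, they proved that

$$v_\delta-v=O(\delta),\qquad b_\delta(t)=b(t)-\rho\sqrt\delta+o(\sqrt\delta).\tag{1.1}$$

Here $v$ and $b$ are the Brownian value function and boundary, and $\rho$ is the limiting mean overshoot constant of the walk.

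Finer results are available in special cases. For the $S_n/n$ problem with a fair coin, Elton [8] identified a term of order $n^{-1/4}$ that Christensen and Fischer [4] had observed numerically, and Vecer [21] reduced the remainder to $O(n^{-1/2})$. Both proofs rest on the Catalan first-passage probabilities of the simple walk. Dupuis and Wang [6] obtained leading error coefficients for perpetual problems for sampled one-dimensional diffusions. Howison [12] gave formal expansions for Bermudan options, and Lamberton [17] bounded the error in the binomial put price. For a boundary prescribed in advance, skewness corrections appear in Siegmund [20] and Keener [13], and multidimensional corrections with normal steps in Gobet and Menozzi [10]. We know of no earlier rate for the remainder in (1.1) for general payoffs and steps.

In this paper we determine the next term. Under the regularity and initialization conditions of Sections 2 and 3, and away from the initialization time, the one-dimensional result is

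$$b_\delta(t)=b(t)+\{m(t)-\rho\}\sqrt\delta+\frac{\zeta(3/2)}{\sqrt2\,\pi^{3/2}}\,h^{3/2}\,|b'(t)|^{1/2}\,\delta^{3/4}+o(\delta^{3/4}).\tag{1.2}$$

Here $\zeta$ is the Riemann zeta function and $h$ is the span of $X$, with $h=0$ in the nonarithmetic case. The skewness term $m$ is obtained from a linear heat equation and is absent under the assumptions of [16]. Thus (1.2) sharpens the theorem of [16] in its own setting. It also extends it to skewed steps and, for data of moderate growth, to steps with only four moments.

The result holds in every dimension. The constants $\rho$ and $h$ are then those of the normal component of $X$, and $|b'(t)|^{1/2}$ becomes

$$\mathrm E\Big|\,\mathsf v-\tfrac12\sum_{j=1}^{d-1}k_jN_j^2\,\Big|^{1/2},\tag{1.3}$$

where $\mathsf v$ is the normal velocity of the boundary, the $k_j$ are its principal curvatures, and the $N_j$ are independent standard normal variables. So curvature produces a term of order $\delta^{3/4}$ even when the boundary does not move.

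As in [2] and [21], we subtract the discrete value from a function that is, at least approximately, harmonic for the walk. As in [8], a first estimate is fed back to produce a sharper one. The new tool is a comparison with a stationary problem, valid for every step distribution considered here. It reduces the computation of the coefficient to an invariance principle at distance $\delta^{1/4}$ from the boundary.

Section 2 gives the regularity conditions. Section 3 states and proves the main theorem and a limit theorem for the value function. Section 4 treats the $S_n/n$ problem and an example in the plane. Three technical lemmas are proved in Appendix A.

## 2. Regularity of the value function and the boundary

Let $B$ be a standard Brownian motion in $\mathbb R^d$, and let

$$v(x,t)=\sup_{t\le\tau\le T^*}\mathrm E[g(B_\tau,\tau)\mid B_t=x].$$

We work on the slab $\mathbb R^d\times[\widetilde T,T]$, where $T<T^*\le\infty$, and assume that $g$ and $v$ are continuous there. Put $\mathcal R=\{v>g\}$, $\mathcal L=\partial_t+\frac12\Delta$ and $G=\mathcal Lg$. For $p=(x,t)$ let $\|p\|=|x|+|t|^{1/2}$. Lipschitz conditions refer to $\|\cdot\|$, and $t$ counts twice in the order of a derivative or the degree of a polynomial.

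Growth is measured by a weight $\omega(p)=\omega(x)$, equal to $(1+|x|)^\alpha$ or $e^{\alpha|x|}$ for some $\alpha\ge0$. Let $X,X_1,X_2,\dots$ be i.i.d. random vectors with partial sums $S_n$, such that

$$\mathrm EX=0,\qquad \mathrm EXX^\top=I,\qquad \mathrm E[|X|^4\omega(\varepsilon_0X)]<\infty\quad\text{for some }\varepsilon_0>0.\tag{2.1}$$

For $\alpha=0$ the last condition is a finite fourth moment. Define the operators $\mathcal K_3=\mathrm E(X\cdot\nabla)^3$ and $\mathcal K_4=\mathrm E(X\cdot\nabla)^4-3\Delta^2$. We assume the following.

**(A1)** $\mathcal R=\{\varphi<0\}$, where $\nabla\varphi$, $\nabla^2\varphi$ and $\varphi_t$ are bounded and continuous. On $\Gamma=\{\varphi=0\}$, the vector $\nu=\nabla\varphi$ has length one. The strip $\mathcal B=\{|\varphi|\le r_0\}$ is compact for some $r_0>0$.

**(A2)** $\mathcal Lv=0$ in $\mathcal R$, and the derivatives of $v$ of order at most 3 extend continuously to $\overline{\mathcal R}$. Let $V_p$ be the Taylor polynomial of degree 3 at $p\in\overline{\mathcal R}$. The restriction of $v$ to $\overline{\mathcal R}$ has an extension $V$ to the slab such that $|g|+|V|\le C\omega(1+\varphi^2)$ and, for all $q$,

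$$|V(q)-V_p(q)|\le C\omega(p)\omega(q-p)\|q-p\|^4.$$

**(A3)** Near $\Gamma$, the functions $g$ and $V$ are $C^{2,1}$ with Lipschitz spatial Hessians. On $\Gamma$, we have $\nabla V=\nabla g$ and $G<0$.

**(A4)** There is a continuous function $w$ that vanishes off $\mathcal R$ and solves $\mathcal Lw=-\frac16\mathcal K_3v$ in $\mathcal R\cap\{t<T\}$. Its derivatives of order at most 2 extend continuously to $\overline{\mathcal R}\cap\{t<T\}$. Let $W_p$ be the Taylor polynomial of degree 2 at a point $p=(x,t)$ of this set. The restriction of $w$ to $\overline{\mathcal R}$ has an extension $W$ such that $|W|\le C\omega(1+\varphi^2)$, $\nabla W$ is Lipschitz near $\Gamma$, and, for all $q$,

$$|W(q)-W_p(q)|\le C(T-t)^{-1/2}\omega(p)\omega(q-p)\|q-p\|^3.$$

If the third moments of $X$ vanish, (A4) holds with $w=W=0$. For $p\in\Gamma$ define

$$a(p)=-G(p),\qquad m(p)=-\frac{\nu\cdot\nabla W(p)}{2a(p)},\qquad \Theta_p(z,s)=\varphi_t(p)s+\tfrac12z^\top\nabla^2\varphi(p)z.$$

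**Lemma 2.1.** *Uniformly for $p\in\Gamma$ and $q$ near $p$,*

$$(V-g)(q)=\varphi(q)^2\{a(p)+O(\|q-p\|)\},\qquad W(q)=\varphi(q)\{-2a(p)m(p)+O(\|q-p\|)\}.$$

*Proof.* Both $V-g$ and its spatial gradient vanish on $\Gamma$. Hence, on $\Gamma$, $(V-g)_t=0$ and $\nabla^2(V-g)$ is a multiple of $\nu\nu^\top$. Since $\mathcal L(V-g)=a$ there, the multiple is $2a$. Similarly $\nabla W=-2am\nu$ on $\Gamma$.

Choose $q^*\in\Gamma$ with the same time coordinate as $q$ and $\|q-q^*\|\le2|\varphi(q)|$. The component of $q-q^*$ along $\nu(q^*)$ is $\varphi(q)+O(\varphi(q)^2)$. Taylor expansion at $q^*$ now gives both formulas, because $a$ and $m$ are Lipschitz on $\Gamma$. ∎

We decrease $r_0$ so that the local conditions above hold on a neighborhood of $\mathcal B$, with $|\nabla\varphi|\ge\frac12$ and $G<0$ there. The next lemma, proved in Appendix A, gives two settings in which our assumptions hold.

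**Lemma 2.2.** (a) *The hypotheses of* [16, Theorem 3.1] *imply* (2.1) *and* (A1)–(A4), *with $\varphi=x-b(t)$, $w=0$ and $\omega=e^{\alpha|x|}$ for large $\alpha$.*

(b) *Suppose that on a slab extending beyond $T$ the following hold: condition* (A1); *$\varphi$ and $g$ are $C^\infty$ near $\Gamma$; $|g|\le C\omega(1+\varphi^2)$; $\mathcal Lv=0$ and $|v|\le C\omega$ in $\mathcal R$; and $\nabla v=\nabla g$ and $G<0$ on $\Gamma$. Then* (A2)–(A4) *hold with*

$$w(x,t)=\frac16\,\mathrm E\Big[\int_t^\tau\mathcal K_3v(B_s,s)\,ds\ \Big|\ B_t=x\Big],$$

*where $\tau$ is the exit time from $\mathcal R$, truncated at $T$. In particular $w(\cdot,T)=0$.*

## 3. Theory of the higher-order correction

Put $\varepsilon=\sqrt\delta$, $\bar v=v+\varepsilon w$ and $\Pi f(x,t)=\mathrm Ef(x+\varepsilon X,t+\delta)$. A *grid point of level $i$* is a point $(x,t_i)$ with $x\in\mathbb R^d$ and $t_i=T-i\delta\ge\widetilde T$. We initialize with a Borel function such that

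$$|v_\delta-\bar v|\le C\delta\omega\quad\text{at }t=T.\tag{3.1}$$

At the levels $i\ge1$ we set

$$v_\delta=g\ \text{ on }\mathcal S_\delta,\qquad v_\delta=\Pi v_\delta\ \text{ on }\mathcal C_\delta,\qquad v_\delta=\max\{g,\Pi v_\delta\}\ \text{ elsewhere}.\tag{3.2}$$

Here $\mathcal S_\delta\subset\{\varphi\ge\ell_\delta\varepsilon\}$ and $\mathcal C_\delta\subset\{\varphi\le-\ell_\delta\varepsilon\}$ are Borel sets, and $\ell_\delta\to\infty$ as $\delta\to0$. If both sets are empty, (3.2) is ordinary backward induction. We require that, for every $r>0$ and all small $\delta$,

$$\Pi g-g\le C_r\delta^2\omega\ \text{ on }\{\varphi>r\}\setminus\mathcal S_\delta,\qquad g-\bar v\le C_r\delta\omega\ \text{ on }\{\varphi<-r\}\setminus\mathcal C_\delta.\tag{3.3}$$

Call a grid point a *stopping point* if $g\ge\Pi v_\delta$ there, and a *continuation point* otherwise. For $p=(x,t)\in\Gamma$, choose $i\ge1$ with $|t_i-t|\le\delta$. Consider the points $q_s=(x+s\nu(p),t_i)$ for $|s|\le r_1$, where $r_1$ is small and fixed. Let $s_\delta(p)$ denote either the infimum of the $s$ for which $q_s$ is a stopping point, or the supremum of those for which it is a continuation point. Our results hold for both choices. If $d=1$, $\varphi=x-b(t)$ and $t=t_i$, then $s_\delta=b_\delta(t_i)-b(t_i)$.

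For a unit vector $\nu$ and $z\ge0$, let $\tau(z)=\inf\{n:\nu\cdot S_n>z\}$ and $R_z=\nu\cdot S_{\tau(z)}-z$. Put

$$\rho(\nu)=\frac{\mathrm ER_0^2}{2\,\mathrm ER_0},\qquad \varsigma(\nu)=\frac{\mathrm ER_0^3}{3\,\mathrm ER_0}-\rho(\nu)^2.$$

These are finite because $\mathrm E|X|^4<\infty$; see [3]. Let $h(\nu)$ be the largest $h>0$ with $\mathrm P(\nu\cdot X\in h\mathbb Z)=1$, or $0$ if there is none. Finally, with $N$ standard normal on the hyperplane $\nu(p)^\perp$, define

$$\kappa(p)=\frac{\zeta(3/2)}{\sqrt2\,\pi^{3/2}}\;h(\nu(p))^{3/2}\;\mathrm E|\Theta_p(N,1)|^{1/2}.\tag{3.4}$$

The expectation is the quantity (1.3).

**Theorem 3.1.** *Assume* (2.1), (A1)–(A4) *and* (3.1)–(3.3). *There are constants $C$ and $i_0$ such that the following hold for all small $\delta$.*

(i) *At every grid point, $|v_\delta-v-\sqrt\delta\,w|\le C\delta\omega$.*

(ii) *For every $p\in\Gamma$ whose associated level satisfies $i\ge i_0$,*

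$$\big|s_\delta(p)-\{m(p)-\rho(\nu(p))\}\sqrt\delta\,\big|\le C\big(\delta^{3/4}+\sqrt{\delta/i}\,\big).$$

(iii) *For every $p\in\Gamma\cap\{t<T\}$,*

$$s_\delta(p)=\{m(p)-\rho(\nu(p))\}\sqrt\delta+\kappa(p)\,\delta^{3/4}+o(\delta^{3/4}).$$

*The remainder is uniform on compact subsets of $\Gamma\cap\{t<T\}$ on which $\nu$ is constant.*

**Theorem 3.2.** *Assume in addition that $v_\delta-\bar v=o(\delta)$ locally uniformly at $t=T$. Let grid points $q_\delta$ converge to $(x,t)\in\mathcal R$, where $t<T$. Start $B$ at $(x,t)$, let $\tau$ be its exit time from $\mathcal R$ truncated at $T$, and put $p_\tau=(B_\tau,\tau)$. Suppose that either*

(a) *$h(\nu(p_\tau))=0$ almost surely on $\{\tau<T\}$, or*

(b) *$d=1$ and $\varphi_t(p_\tau)\ne0$ almost surely on $\{\tau<T\}$.*

*Then*

$$\frac{(v_\delta-\bar v)(q_\delta)}{\delta}\to\mathrm E\Big[\int_t^\tau\Big(\frac{\mathcal K_4v}{24}+\frac{\mathcal K_3w}{6}\Big)(B_s,s)\,ds+a(p_\tau)\{m(p_\tau)^2-\varsigma(\nu(p_\tau))\}\mathbf 1_{\{\tau<T\}}\Big].$$

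**Remark 3.1.** Condition (3.3) is void if the maximum in (3.2) is taken only in a window that shrinks to $\Gamma$. Its second half always holds when $w=0$. Its first half holds, for example, if $\Pi g\le g$ in the stopping region.

**Remark 3.2.** The scheme of [16] uses a window of half-width $\varepsilon|\log\delta|$ around $b_\delta(t_{i-1})$, and starts with $b_\delta(t_i)=b(T)+O(\varepsilon)$ for $i<|\log\delta|$. If $b_\delta-b=O(\varepsilon)$ at the levels below $i$, then the windows up to level $i$ satisfy our conditions with $\ell_\delta=\frac12|\log\delta|$. Part (ii) then gives $b_\delta-b=O(\varepsilon)$ at level $i$, with a constant independent of $i$.

By induction and Lemma 2.2(a), Theorem 3.1 applies to that scheme. It therefore contains [16, Theorem 3.1], apart from the value of the exponent in the weight and the shortened last time step used there.

**Remark 3.3.** We have $\kappa(p)>0$ unless $\nu\cdot X$ is nonarithmetic or the velocity and all curvatures vanish at $p$. Hence the exponent $\frac34$ in (ii) cannot be improved. When $\kappa(p)=0$ we obtain only $o(\delta^{3/4})$ and do not identify the next term. As in [16], condition (3.1) leaves aside any singular behavior at the horizon $T^*$.

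In the proofs, $\delta$ is small, and the positive constants $C$ and $c$ do not depend on $\delta$, on the level, or on the direction $\nu$.

### 3.1. An occupation inequality and overshoot bounds

Let $Y=\varphi/\varepsilon$. For a grid point $q$ write $Z_n=q+(\varepsilon S_n,\delta n)$ and $Y_n=Y(Z_n)$. Choose $C_0\ge1$ so that $\xi=C_0(1+|X|)$ bounds twice the absolute change of $Y$ in a step $(\varepsilon X,\delta)$. Put $\Omega=\omega(\varepsilon_0X)$, and let $\xi_n,\Omega_n$ be formed from $X_n$. Define

$$\gamma(y)=\mathrm E[\xi^2\Omega;\ \xi\ge|y|],\qquad\bar\gamma(y)=\mathrm E[\xi^4\Omega;\ \xi\ge-y].$$

Then $\bar\gamma$ is bounded, $\bar\gamma(-\infty)=0$, and $y^2\gamma(y)\le\bar\gamma(-|y|)$.

Use Doob's inequality together with either the Marcinkiewicz–Zygmund inequality or the moment generating function, according to the type of weight. This gives, for some $c>0$,

$$\mathrm E\max_{n\delta\le T-\widetilde T}\omega(\varepsilon S_n)^{1+c}\le C.\tag{3.5}$$

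By (2.1) and the Paley–Zygmund inequality, there is $c_0\in(0,1]$ such that $\mathrm P(\nu\cdot X\ge4c_0)\ge2c_0$ for all unit vectors $\nu$. The following lemma is proved in Appendix A.

**Lemma 3.1.** *Fix $K\ge0$ and $\lambda>0$. There are a constant $C$ and a bounded nondecreasing function $f$, with $f(-\infty)=0$, such that for every real $y$ and every random variable $U$ with $|U|\le\xi$,*

$$\mathrm Ef(y+U)-f(y)+C\bar\gamma(y)(\mathrm EU)^2\ge\begin{cases}\gamma(y^-)&\text{if }y\le K\text{ and }\mathrm P(U\ge c_0)\ge c_0,\\ -\min\{\lambda,\,C\bar\gamma(y)y^{-2}\}&\text{in all cases.}\end{cases}$$

Apply it to $U=Y_1-Y_0=\nabla\varphi(q)\cdot X_1+O(\varepsilon\xi_1^2)$. Here $|\mathrm EU|\le C\varepsilon$, and $\mathrm P(U\ge c_0)\ge c_0$ when $q\in\mathcal B$. Since $Y^{-2}\le C\delta$ off $\mathcal B$, we obtain at every grid point of positive level

$$\Pi f(Y)-f(Y)\ge\gamma(Y^-)\mathbf 1_{\{Y\le K\}}-\lambda\mathbf 1_{\{K<Y\le r_0/\varepsilon\}}-C\bar\gamma(Y)\delta.\tag{3.6}$$

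**Lemma 3.2.** *Uniformly in $\nu$ and $z\ge0$,*

$$\mathrm ER_z^2\le\mathrm E\xi_{\tau(z)}^2\le C,\qquad\mathrm P(\tau(z)>n)\le C(1+z)/\sqrt n.$$

*Proof.* A step from $\nu\cdot S_n$ across $z$ requires $\xi_{n+1}\ge z-\nu\cdot S_n$. Lemma 3.1, with $K=0$ and $U=\nu\cdot X$, therefore gives

$$\mathrm E\xi^2_{\tau(z)}\le\mathrm E\sum_{n<\tau(z)}\gamma(z-\nu\cdot S_n)\le\sup f.$$

For the tail bound we use the correlation argument of [5]. Optional stopping gives $\mathrm E[z-\nu\cdot S_n;\ \tau(z)>n]\le z+\mathrm ER_z$. Both $(z-\nu\cdot S_n)^+$ and the indicator of $\{\tau(z)>n\}$ are decreasing in the increments. By Harris's inequality, the left side is thus at least $\mathrm P(\tau(z)>n)\,\mathrm E(\nu\cdot S_n)^-$. Finally, $\mathrm E(\nu\cdot S_n)^-\ge c\sqrt n$ by Hölder's inequality and the fourth moment bound. ∎

### 3.2. A stationary stopping problem

Fix $\nu$. Define

$$\Psi(y)=\begin{cases}\mathrm E(R_{-\rho-y}-\rho)^2&\text{if }y\le-\rho,\\ y^2&\text{if }y>-\rho,\end{cases}\qquad\Lambda(y)=y^2-\mathrm E\Psi(y+\nu\cdot X).$$

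Thus $\Psi(y)$ is the expected square of the position at which the walk from $y$ first exceeds $-\rho$. This function also occurs in [16, Lemma 3.6]. For $h>0$ let $\psi_h$ be the $h$-periodic function equal to $u(h-u)$ on $[0,h]$, and let $\psi_0=0$. Note that $\psi_h$ is even and Lipschitz, with mean $h^2/6$.

**Lemma 3.3.** (a) *$\Psi(y)=\min\{y^2,\mathrm E\Psi(y+\nu\cdot X)\}=y^2-\Lambda(y)^+$. On each half-line $(-\infty,K]$, the function $\Psi$ is bounded and Lipschitz, uniformly in $\nu$.*

(b) *$\Lambda(y)$ has the sign of $-(y+\rho)$, and $|\Lambda(y)|\ge c\min\{1,|y+\rho|\}$.*

(c) *As $y\to-\infty$, $\Psi(y)=\varsigma+h^2/6-\psi_h(y+\rho)+o(1)$.*

*Proof.* We use an identity of Lorden [18]. The quantity $2\int_0^zR_u\,du+R_z^2$ is the sum of the squared ladder heights up to time $\tau(z)$. By Wald's identity its mean is $2\rho(z+\mathrm ER_z)$. With $z=-\rho-y\ge0$, this gives

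$$\Psi(y)=\rho^2+2\rho z-2\int_0^z\mathrm ER_u\,du.$$

Boundedness and the Lipschitz property now follow from Lemma 3.2. Moreover, for all $y$,

$$y^2-\Psi(y)=A(-\rho-y),\qquad\text{where }A(z)=2\int_0^{z^+}(u+\mathrm ER_u)\,du.$$

Conditioning on the first step shows that $\Psi(y)=\mathrm E\Psi(y+\nu\cdot X)$ for $y\le-\rho$. Hence $\Lambda(-\rho)=0$. Also $\Lambda(y)=\mathrm EA(-\rho-y-\nu\cdot X)-1$, and $A'\ge2\mathrm ER_0\ge2\mathrm E(\nu\cdot X)^+\ge c$ on $(0,\infty)$. So $\Lambda$ is nonincreasing, and $\Lambda'\le-c$ almost everywhere on $(-\infty,-\rho+c_0]$. This proves (a) and (b).

By the Wiener–Hopf factorization, the ladder heights have the same span as $\nu\cdot X$. If $h=0$, the key renewal theorem [9, Chapter XI] gives $\mathrm ER_z\to\rho$ and $\mathrm ER_z^2\to\varsigma+\rho^2$, which proves (c).

If $h>0$, then $R_{kh+u}=R_{kh}-u$ for $0\le u<h$. As $k\to\infty$, $\mathrm ER_{kh}\to\rho+h/2$ and $\mathrm ER^2_{kh}$ converges. Hence $\Psi(-\rho-kh-u)$ tends to a constant minus $u(h-u)$. The Cesàro means of $\mathrm ER_z$ and $\mathrm ER_z^2$ are still $\rho$ and $\varsigma+\rho^2$, and this identifies the constant. ∎

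### 3.3. Proof of Theorem 3.1

Put $H=V+\varepsilon W$. Then $\bar v=H$ where $Y\le0$, and $\bar v=g$ where $Y\ge0$. Lemma 2.1 and the growth conditions give

$$|H-g|\le C\omega\delta(|Y|+Y^2)\ \text{ everywhere},\qquad H-g\ge\delta(cY^2-C|Y|)\ \text{ on }\mathcal B.\tag{3.7}$$

For $p\in\overline{\mathcal R}\cap\{t<T\}$, the polynomial $H_p=V_p+\varepsilon W_p$ satisfies

$$\Pi H_p-H_p=\delta\mathcal LV_p+\varepsilon^3\big(\tfrac16\mathcal K_3V_p+\mathcal LW_p\big)=0.$$

Given a grid point $q$, apply (A2) and (A4) at $p=q$ if $q\in\overline{\mathcal R}$, and otherwise at the point $q^*$ from the proof of Lemma 2.1. For every fixed $K$ this yields

$$|\Pi H-H|\le C\omega\,\delta\varepsilon\, i^{-1/2}\quad\text{at level }i\ge1,\text{ if }Y\le K.\tag{3.8}$$

A step across $\Gamma$ has $\xi_1\ge|Y_0|$ and $|Y_1|\le\xi_1$. Hence (3.7) gives

$$|\Pi\bar v-\Pi H|\,\mathbf 1_{\{Y\le0\}}+|\Pi\bar v-\Pi g|\,\mathbf 1_{\{Y>0\}}\le C\omega\delta\gamma(Y).\tag{3.9}$$

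Finally, Taylor's theorem and dominated convergence give $\Pi g-g=\delta G+o(\delta)$ uniformly on $\mathcal B$. So, for some $c_1>0$,

$$\Pi g-g\le-c_1\delta\quad\text{on }\mathcal B.\tag{3.10}$$

*Proof of* (i). Let $C_1\delta\gamma(Y)$ bound the right side of (3.9) on $\mathcal B$. Choose $K$ with $C_1\gamma(K)\le c_1/2$, and take $f$ from Lemma 3.1 with $\lambda=c_1/(2C_1)$. Put $\Phi_\pm=\bar v\pm C_1\delta f(Y)$. We claim that, at level $i\ge1$,

$$\Pi\Phi_--\Phi_-\le C\omega\delta\varepsilon i^{-1/2}\ \text{ off }\mathcal S_\delta,\qquad\Pi\Phi_+-\Phi_+\ge-C\omega\delta\varepsilon i^{-1/2}\ \text{ on }\mathcal R.\tag{3.11}$$

Note first that $\delta\le C\varepsilon i^{-1/2}$. There are three regions.

- On $\mathcal B\cap\{Y\le K\}$, the first term of (3.6) cancels the error (3.9), and we use (3.8) or (3.10).
- On $\mathcal B\cap\{Y>K\}$, (3.10) absorbs both (3.9) and the term in $\lambda$.
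- Off $\mathcal B$ we have $\gamma(Y)\le C\delta$, and we use (3.8) or (3.3).

This proves (3.11). Since $\sum_i\varepsilon i^{-1/2}\le C$, the bound (3.5) shows that the errors in (3.11) have expected sum $O(\delta\omega(q))$ along the walk from $q$.

For the upper bound, stop on reaching level 0 or a point outside $\mathcal C_\delta$ at which $v_\delta=g$. Before that time the walk avoids $\mathcal S_\delta$ and $v_\delta=\Pi v_\delta$. At that time $v_\delta\le\bar v+C\delta\omega$, by (3.1), (3.3) and (3.7). As $f$ is bounded, the first inequality in (3.11) gives $v_\delta(q)\le\bar v(q)+C\delta\omega(q)$.

For the lower bound, stop on reaching level 0 or leaving $\mathcal R$. Before that time $v_\delta\ge\Pi v_\delta$, and at that time $v_\delta\ge\bar v-C\delta\omega$. The second inequality in (3.11) completes the proof. ∎

**Lemma 3.4.** *There are $K_0$ and $i_0$ such that, at grid points with $|\varphi|\le r_0/2$ and positive level $i$,*

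$$\Pi v_\delta>g\ \text{ if }Y\le-K_0,\qquad\Pi v_\delta<g\ \text{ if }Y\ge K_0\text{ and }i\ge i_0.$$

*In particular $v_\delta=\max\{g,\Pi v_\delta\}$ at all these points when $i\ge i_0$.*

*Proof.* If $Y\le0$, then $\Pi v_\delta=H+O(\delta)$ by (i), (3.8) and (3.9). The first assertion follows from (3.7).

For the second, fix a large $M$. Let $u_j$ be the supremum of $(v_\delta-g)^+/\delta$ over the set $\mathcal A_j$ of grid points with level at least $j$ and $jM\le Y\le r_0/\varepsilon-jM$. Part (i) gives $u_0\le C$. A step from $\mathcal A_{j+1}$ with $\xi_1<M$ lands in $\mathcal A_j$. After any step from $\mathcal A_{j+1}$ we have $v_\delta-g\le C\delta\xi_1^2\Omega_1$, by (i) and (3.7). Thus, on $\mathcal A_{j+1}$,

$$(\Pi v_\delta-g)/\delta\le-c_1+u_j+C\gamma(M)\le u_j-c_1/2.$$

It follows that $u_{j+1}\le(u_j-c_1/2)^+$. Hence $u_j=0$ for some $j$ independent of $\delta$, and then $\Pi v_\delta<g$ on $\mathcal A_{j+1}$. The last assertion holds because $\ell_\delta\to\infty$. ∎

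Now fix $p\in\Gamma$, and let $\nu,a,m,\rho,h,\Psi,\Lambda$ refer to $p$. Define

$$Q=m^2+\frac{H-g}{a\delta},\qquad D=m^2+\frac{H-v_\delta}{a\delta},\qquad\Lambda_\delta=\frac{\Pi v_\delta-g}{a\delta}.$$

By Lemma 2.1, part (i) and (3.7),

$$Q(q)=(Y(q)-m)^2+O\big(\|q-p\|(1+Y(q)^2)\big)\ \text{ near }p,\qquad|D|\le C\omega\{1+(Y^+)^2\}.\tag{3.12}$$

We compare $D$ with the functions

$$\Psi_\eta(y)=\Psi(y-\eta)+2\eta y-\eta^2.$$

Each of them solves $\Psi_\eta(y)=\min\{y^2,\mathrm E\Psi_\eta(y+\nu\cdot X)\}$, with threshold $-\rho+\eta$. Thus a linear term in the solution corresponds to a shift of the threshold. The following lemma, proved in Appendix A, makes this quantitative.

**Lemma 3.5.** *For every $K$ there are $K_1$, $L_0$ and $C$, independent of $p$, with the following property. Let $q$ be a grid point of level $i$ with $|Y(q)|\le K$. Put $y_0=Y(q)-m$ and $\beta=\|q-p\|+\varepsilon$. Let $|\eta|\le1$, and let $L\ge L_0$ be an integer such that $2L^2\le i$, $\varepsilon L^2\le1$ and $\beta L\le1$. Then*

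$$|\Lambda_\delta(q)-\Lambda(y_0-\eta)|\le C\{\beta L+L\gamma(L)+\chi/L\}.\tag{3.13}$$

*Here $\chi$ is the supremum of*

$$|D(q+(\varepsilon u,\delta n))-\Psi_\eta(y_0+\nu\cdot u)|$$

*over integers $0\le n\le L^2$ and vectors $u$ with $|u|\le2L$, $y_0+\nu\cdot u\le K_1$ and, if $h>0$, $\nu\cdot u\in h\mathbb Z$. If $\eta=0$, then $\chi\le C$.*

*Proof of* (ii). We have $\varphi(q_s)=s+O(s^2+\delta)$. By Lemma 3.4 it suffices to consider $s=O(\varepsilon)$, and then $\beta=O(\varepsilon)$ and $y_0=s/\varepsilon-m+O(\varepsilon)$. Apply Lemma 3.5 with $\eta=0$ and $L=\lfloor\min\{\varepsilon^{-1/2},(i/2)^{1/2}\}\rfloor$. This gives

$$\Lambda_\delta(q_s)=\Lambda(y_0)+O(\varepsilon^{1/2}+i^{-1/2}).$$

After increasing $i_0$, Lemma 3.3(b) shows that $\Lambda_\delta(q_s)$ has the sign of $-(y_0+\rho)$ whenever $|y_0+\rho|>C(\varepsilon^{1/2}+i^{-1/2})$. ∎

Lemma 3.5 has a second consequence. Let grid points $q_\delta$ tend to $p\in\Gamma\cap\{t<T\}$, with $Y(q_\delta)$ bounded. Take $\eta=0$ in (3.13), and let $\delta\to0$ and then $L\to\infty$. Since $D=Q-\Lambda_\delta^+$, we obtain

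$$D(q_\delta)=\Psi(Y(q_\delta)-m)+o(1).\tag{3.14}$$

The next two lemmas carry (3.14) away from the boundary. Put $e=(v_\delta-\bar v)/\delta$, so that $|e|\le C\omega$ and $D=m^2-e/a$ on $\overline{\mathcal R}$.

**Lemma 3.6.** *Let $\mathcal E$ be compact. There is a function $\epsilon(K)$, tending to $0$ as $K\to\infty$, such that the following holds for all small $\delta$ and all large $K$. Let $q\in\mathcal E$ be a grid point of level $i$ with $Y(q)<-K$. Let $\sigma\le i$ be a stopping time such that $Z_n\in\mathcal E$ and $Y_n<-K$ for $n<\sigma$. Then $\mathrm P(Y_\sigma>-K/2)\le\epsilon(K)$ and*

$$\Big|e(q)-\mathrm Ee(Z_\sigma)-\delta^{-1}\mathrm E\sum_{n<\sigma}(\Pi H-H)(Z_n)\Big|\le\epsilon(K).$$

*Proof.* Put $\Sigma=\mathrm E\sum_{n<\sigma}\gamma(Y_n)$. A step from $Y_n<-K$ to a value above $-K/2$ requires $\xi_{n+1}\ge|Y_n|$. Hence $\mathrm P(Y_\sigma>-K/2)\le\Sigma/K^2$. Fix one function $f$ from Lemma 3.1. Summing (3.6) gives

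$$\Sigma\le f(-K/2)+(\sup f)\,\Sigma/K^2+C\bar\gamma(-K).$$

So $\Sigma\le2f(-K/2)+C\bar\gamma(-K)$ for large $K$, and this bound tends to $0$.

Before time $\sigma$ we have $v_\delta=\Pi v_\delta$. This follows from Lemma 3.4 where $\varphi\ge-r_0/2$. On $\mathcal E\cap\{\varphi\le-r_0/2\}$ it holds because $v-g\ge c$ and $\Pi v_\delta=v+o(1)$. Optional stopping and (3.9) now give the result. ∎

**Lemma 3.7.** *Let $\delta\to0$ along a sequence. Let $p_\delta\in\Gamma$ tend to $p\in\Gamma\cap\{t<T\}$, with $\nu(p_\delta)=\nu$. Let $q_\delta=p_\delta+(\sqrt\varepsilon z_\delta,\varepsilon s_\delta)$ be grid points with $(z_\delta,s_\delta)\to(z,s)$ and $Y(q_\delta)\to-\infty$. If $h>0$, suppose also that $\varepsilon^{-1/2}\nu\cdot z_\delta-m+\rho\to\phi$ modulo $h$. Then*

$$D(q_\delta)\to\varsigma+h^2/6-J(\phi,z,s),\qquad J(\phi,z,s)=\mathrm E\psi_h\big(\phi+\Theta_p(z+B_{T_0},s+T_0)\big),$$

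*where $B_0=0$ and $T_0=\inf\{u\ge0:\nu\cdot(z+B_u)=0\}$. If $h=0$, then $J=0$.*

*Proof.* Write $Z_n=p_\delta+(\sqrt\varepsilon z_n,\varepsilon s_n)$, where $z_n=z_\delta+\sqrt\varepsilon S_n$ and $s_n=s_\delta+\varepsilon n$. While $(z_n,s_n)$ stays bounded, Taylor's theorem gives

$$Y_n=\varepsilon^{-1/2}\nu\cdot z_\delta+\nu\cdot S_n+\Theta_p(z_n,s_n)+o(1).\tag{3.15}$$

Let $\sigma$ be the first $n$ with $Y_n\ge-K$ or $\|(z_n,s_n)\|>R$. By (3.15), $\sqrt\varepsilon Y_n=\nu\cdot z_n+o(1)$. Brownian motion crosses a hyperplane immediately after hitting it. Donsker's theorem therefore shows that, as $\delta\to0$ and then $R\to\infty$, the law of $(z_\sigma,s_\sigma)$ tends to that of $(z+B_{T_0},s+T_0)$. In particular the probability that $\|(z_\sigma,s_\sigma)\|>R$ tends to $0$.

Apply Lemma 3.6 with $\mathcal E=\mathcal B$. Since $\sigma=O(1/\varepsilon)$, the term containing $\Pi H-H$ is $O(\varepsilon)$ by (3.8). Events of small probability contribute little to $\mathrm Ee(Z_\sigma)$, by (3.5). So it remains to evaluate $D(Z_\sigma)$ when $-K\le Y_\sigma\le-K/2$ and $\|(z_\sigma,s_\sigma)\|\le R$.

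On this event, (3.14) and Lemma 3.3(c) give

$$D(Z_\sigma)=\varsigma+h^2/6-\psi_h(Y_\sigma-m+\rho),$$

up to an error that vanishes as $\delta\to0$ and then $K\to\infty$. If $h>0$, then $\nu\cdot S_\sigma\in h\mathbb Z$. By (3.15), the argument of $\psi_h$ is then $\phi+\Theta_p(z_\sigma,s_\sigma)+o(1)$ modulo $h$. Let $\delta\to0$, then $R\to\infty$, and then $K\to\infty$. ∎

*Proof of* (iii). We first show that, as $r\to0$,

$$J(0,z,s)=2\kappa(p)\,|\nu\cdot z|+o(r)\quad\text{uniformly for }|z|\le2r,\ 0\le s\le r^2.\tag{3.16}$$

We may assume $h>0$. Let $l=|\nu\cdot z|$, and let $z'$ be the projection of $z$ on $\nu^\perp$. If $l=0$, then $J=O(r^2)$. Otherwise the first-passage density gives

$$J(0,z,s)=l\int_0^\infty\frac{e^{-l^2/(2u)}}{\sqrt{2\pi}\,u^{3/2}}\;\mathrm E\psi_h\big(\Theta_p(z'+\sqrt uN,\,s+u)\big)\,du.$$

The expectation is at most $C\min\{1,r^2+u\}$. The range $u\le r$ therefore contributes $O(r^{3/2})$ to $J$. On the range $u>r$, the integrand is dominated by $Cu^{-3/2}\min\{1,u\}$. As $r\to0$, the integral over that range thus tends to

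$$\frac1{\sqrt{2\pi}}\int_0^\infty\frac{\mathrm E\psi_h(u\,\Theta_p(N,1))}{u^{3/2}}\,du=\frac{h^{3/2}\,\mathrm E|\Theta_p(N,1)|^{1/2}}{\sqrt{2\pi}}\int_0^\infty\frac{\psi_1(u)}{u^{3/2}}\,du.$$

Now

$$\psi_1(u)=\sum_{k\ge1}\frac{1-\cos2\pi ku}{\pi^2k^2},\qquad\int_0^\infty\frac{1-\cos2\pi ku}{u^{3/2}}\,du=2\pi\sqrt k.$$

Hence $\int_0^\infty u^{-3/2}\psi_1(u)\,du=2\zeta(3/2)/\pi$, and (3.16) follows.

To obtain the stated uniformity, consider a sequence $p_\delta\to p\in\Gamma\cap\{t<T\}$ with $\nu(p_\delta)=\nu$. Form $D$ and $y_0$ at $p_\delta$; where $Y$ is bounded above, this changes them only by $o(1)$. By (ii), it suffices to examine points $q_\delta$ on the normal segment at $p_\delta$ for which $y_0=-\rho+O(\sqrt\varepsilon)$. Fix $r\in(0,1)$, and apply Lemma 3.5 with

$$L=\lfloor r/\sqrt\varepsilon\rfloor,\qquad\eta=\kappa(p)\sqrt\varepsilon.$$

To bound $\chi$, take any sequence of pairs $(u,n)$ allowed in its definition. Put $q'=q_\delta+(\varepsilon u,\delta n)$ and $y'=y_0+\nu\cdot u$. Pass to a subsequence along which $(\sqrt\varepsilon u,\varepsilon n)\to(z,s)$ and $y'$ either is bounded or tends to $-\infty$. Note that $|z|\le2r$, $0\le s\le r^2$ and $|Y(q')-m-y'|\le Cr^2+o(1)$.

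If $y'$ is bounded, then (3.14) and the Lipschitz property of $\Psi$ give

$$|D(q')-\Psi_\eta(y')|\le Cr^2+o(1).$$

If $y'\to-\infty$, then Lemma 3.7 applies with $\phi=0$, because $y'+\rho\in h\mathbb Z+o(1)$ when $h>0$. For the same reason, Lemma 3.3(c) gives

$$\Psi_\eta(y')\to\varsigma+h^2/6-2\kappa(p)|\nu\cdot z|.$$

Thus $D(q')-\Psi_\eta(y')\to2\kappa(p)|\nu\cdot z|-J(0,z,s)$, which is $o(r)$ by (3.16).

We have shown that $\limsup_{\delta\to0}\chi=o(r)$. Since $\beta=O(\varepsilon)$ and $L\gamma(L)=o(1/L)$, (3.13) yields

$$\limsup_{\delta\to0}\ \varepsilon^{-1/2}\,|\Lambda_\delta(q_\delta)-\Lambda(y_0-\eta)|\le C\{r+o(r)/r\}.$$

The left side does not depend on $r$, so it is zero. By Lemma 3.3(b), the passage from continuation to stopping takes place at $y_0=-\rho+\kappa(p)\sqrt\varepsilon+o(\sqrt\varepsilon)$. Multiplying by $\varepsilon$, and using the continuity of $\kappa$ where $\nu$ is constant, proves (iii). ∎

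### 3.4. Proof of Theorem 3.2

Start the walk at $q_\delta$. Let $\sigma$ be the first time at which $Y_n\ge-K$, or level 0 is reached, or the spatial position leaves a ball of radius $R$. Apply Lemma 3.6. By (3.5) and (3.8), the paths that leave the ball contribute an amount that vanishes as $R\to\infty$, uniformly in $\delta$ and $K$. We disregard them and let $R\to\infty$ last.

Use Donsker's theorem with an almost sure representation. By (A1), Brownian motion crosses $\Gamma$ immediately on hitting it, and almost surely does not hit it at time $T$. Hence $Z_\sigma\to p_\tau$ whenever $K\varepsilon\to0$.

Taylor expansion to one more order, with dominated convergence justified by (A2) and (A4), gives

$$\delta^{-2}(\Pi H-H)\to\tfrac1{24}\mathcal K_4v+\tfrac16\mathcal K_3w$$

locally uniformly in $\mathcal R\cap\{t<T\}$. By (3.8), the left side is at most $C\omega(T-t)^{-1/2}$ in absolute value. The sum in Lemma 3.6 therefore produces the integral in the theorem.

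On $\{\tau=T\}$ we have $e(Z_\sigma)\to0$ by assumption. On $\{\tau<T\}$, outside an event of probability $\epsilon(K)$, we have $-K\le Y_\sigma\le-K/2$ and $e(Z_\sigma)=a\{m^2-D(Z_\sigma)\}$, with $D$ formed at $p_\tau$. It remains to show that $D(Z_\sigma)$ is close to $\varsigma$; dominated convergence then finishes the proof.

In case (a), this follows from (3.14) and Lemma 3.3(c), on letting $\delta\to0$ and then $K\to\infty$.

In case (b) with $h>0$, take $K=k/\sqrt\varepsilon$. Apply Lemma 3.7 with $p_\delta$ the nearest boundary point at the time of $Z_\sigma$. Every limit point of $D(Z_\sigma)$ then has the form

$$\varsigma+h^2/6-\mathrm E\psi_h\big(\phi+\varphi_t(p_\tau)z^2/N_1^2\big),\qquad|z|\ge k/2,$$

where the expectation is over a standard normal variable $N_1$. The Fourier series of $\psi_h$ converges absolutely, and $N_1^{-2}$ has a density. By the Riemann–Lebesgue lemma, the expectation tends to $h^2/6$ as $k\to\infty$, uniformly in $\phi$. ∎

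## 4. Applications to $S_n/n$ and to a curved boundary

Let $d=1$, and let $V^*(x,n)=\sup_\tau\mathrm E[(x+S_\tau)/(n+\tau)]$, where the supremum is over finite stopping times $\tau\ge0$. This function satisfies the backward induction equation, and stopping is optimal exactly when $x\ge\beta(n)$ for a threshold $\beta(n)$; see [7].

Shepp [19] and Walker [22] solved the Brownian problem. Its boundary is $c_*\sqrt t$, and below the boundary its value is

$$V(x,t)=(1-c_*^2)\int_0^\infty e^{ux-u^2t/2}\,du,$$

where $c_*=0.83992\ldots$ is determined by $V(c_*,1)=c_*$. The approximation $\beta(n)=c_*\sqrt n-\rho+o(1)$ was proved for normal steps in [15] and suggested more generally in [16, Section 4]. We confirm it when $\mathrm EX^3=0$ and $\mathrm EX^4<\infty$, and show that skewed steps require a further constant.

**Corollary 4.1.** *If $\mathrm EX=0$, $\mathrm EX^2=1$ and $\mathrm EX^4<\infty$, then*

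$$\beta(n)=c_*\sqrt n-\rho+\frac{2-c_*^2}{6}\,\mathrm EX^3+\frac{\zeta(3/2)\sqrt{c_*}}{2\pi^{3/2}}\,h^{3/2}\,n^{-1/4}+o(n^{-1/4}).$$

*Proof.* Put $I_k=\partial_x^kV(c_*,1)$. Integration by parts gives $I_0=c_*$, $I_1=1$ and $I_{k+1}=c_*I_k+kI_{k-1}$ for $k\ge1$. Hence

$$I_2=2c_*,\qquad I_3=2c_*^2+2,\qquad I_4=2c_*^3+8c_*.$$

Let $W=\frac16(\mathrm EX^3)(I_3V_x-tV_{xxx})$. Then $\mathcal LW=-\frac16\mathcal K_3V$, and $W$ vanishes on the boundary.

Work on $1\le t\le2$, with $g=x/t$, $\varphi=x-c_*\sqrt t$ and $\omega=1$. All derivatives of $V$ and $W$ are bounded on $\{\varphi\le1\}$. After multiplication by a cutoff, these functions satisfy (A2)–(A4). Condition (3.3) holds with $\mathcal S_\delta=\mathcal C_\delta=\varnothing$. Indeed, $\Pi g<g$ for $x>0$, the function $w$ is bounded, and $v-g$ is bounded away from zero on $\{\varphi\le-r\}$. At $t=1$ we have $a=c_*$, $|\varphi_t|=c_*/2$ and

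$$m=-\frac{\mathrm EX^3}{6}\cdot\frac{I_3I_2-I_4}{2c_*}=\frac{2-c_*^2}{6}\,\mathrm EX^3.$$

It remains to check (3.1). Let $\mathsf e_n=\sup_x|V^*(x,n)-v(x,n)-w(x,n)|$. We have

$$0\le V^*(x,n)-\frac{x^+}{n}\le\mathrm E\sup_k\frac{S_k^+}{n+k}\to0,$$

by the strong law and the integrability of $\sup_k|S_k|/k$. Also $v(x,n)+w(x,n)=x^+/n+O(n^{-1/2})$ uniformly in $x$. Thus $\mathsf e_n\to0$.

Rescale $(x,t)$ to $(\sqrt n\,x,nt)$, and apply Theorem 3.1(i) with $\delta=1/n$ and exact initialization. Backward induction does not increase the supremum norm of a difference, so $\mathsf e_n\le\mathsf e_{2n}+Cn^{-3/2}$. Iterating gives $\mathsf e_n\le Cn^{-3/2}$.

This is (3.1) for $v_\delta(x,t)=\sqrt n\,V^*(\sqrt n\,x,nt)$. Theorem 3.1(iii) at $t=1$ now gives the expansion. ∎

For a fair coin, $h=1$ and $\rho=\frac12$. Since $\zeta(3/2)=-4\pi\zeta(-1/2)$, the coefficient of $n^{-1/4}$ agrees with that of Elton [8]. For this one distribution the remainders in [8] and [21] are sharper than ours.

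We next illustrate the effect of curvature. Let $d=2$ and $g(x,t)=-\frac14(|x|^2-1)^2$ for $t<T^*<\infty$. At $T^*$, let the payoff be the same outside the unit disk and zero inside. This terminal function is a $C^1$ superharmonic majorant of $g$ that is harmonic in the disk. It is therefore the value function at every time, and the boundary is the fixed unit circle.

Let $X$ be uniform on $\{(\pm\sqrt2,0),(0,\pm\sqrt2)\}$, and use ordinary backward induction from $v(\cdot,T)$. The hypotheses of Theorem 3.1 hold with $V=W=0$, $\omega=(1+|x|)^2$ and $\varphi=|x|-1$ away from the origin, since $\Pi g-g=\delta G+O(\delta^2)$ and $G<0$ for $|x|\ge1$. Here $\mathrm E|\Theta_p(N,1)|^{1/2}=\pi^{-1/2}$.

If $\nu=k/|k|$, where $k\in\mathbb Z^2$ has coprime entries, then $h(\nu)=\sqrt2/|k|$. For fixed $t<T$, the discrete boundary in this direction lies at radius

$$1-\rho(\nu)\sqrt\delta+\frac{2^{1/4}\zeta(3/2)}{\pi^2|k|^{3/2}}\,\delta^{3/4}+o(\delta^{3/4}).$$

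In directions of irrational slope the coefficient of $\delta^{3/4}$ is zero. The coefficient is thus discontinuous at every rational direction, although the Brownian problem is rotationally symmetric.

## Appendix A

*Proof of Lemma 2.2.* (a) The hypotheses in [16] include $b\in C^1$, $G<0$ on $\Gamma$, continuous differentiability of $g_{xx}$ near $\Gamma$, and at most exponential growth of $g$. We use three results of that paper. Its Lemma 2.1 gives smooth fit and $\mathcal Lv=0$ in $\mathcal R$. Its Lemmas 2.2 and 3.7 show that $\partial_x^jv$, $j\le5$, are continuous up to $\Gamma$ and grow at most exponentially. By the heat equation, the same is true of all derivatives of order at most 5.

For $x>b(t)$, let $V(x,t)$ be the cubic Taylor polynomial of $v(\cdot,t)$ at $b(t)$. Direct differentiation verifies (A3).

Since $b$ is Lipschitz, any $p,q\in\overline{\mathcal R}$ can be joined in $\overline{\mathcal R}$ by three segments parallel to the axes, each of parabolic length $O(\|q-p\|)$. Integrating along them, with downward induction on $j$, shows that the derivatives of $v-V_p$ of order $j\le4$ at $q$ are bounded by

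$$C\omega(p)\omega(q-p)\|q-p\|^{4-j}.$$

This gives (A2) for $q\in\overline{\mathcal R}$. If $q=(x,t)$ with $x>b(t)$, then

$$(V-V_p)(q)=\sum_{j\le3}\partial_x^j(v-V_p)(b(t),t)\,\frac{(x-b(t))^j}{j!}.$$

Since $x-b(t)=O(\|q-p\|)$, (A2) follows in this case too.

(b) By the interior and boundary Schauder estimates [14, Chapter IV, §10], every derivative of $v$ is $O(\omega)$ on $\overline{\mathcal R}\cap\{t\le T\}$. Hence $|w|\le C(T-t)\omega$. The same estimates, on cylinders of radius $c\sqrt{T-t}$, bound the derivatives of $w$ of order $j$ by $C_j\omega(T-t)^{1-j/2}$.

Extend $v$ and $w$ across $\Gamma$ by a higher-order reflection along the spatial normals, followed by a cutoff. The bounds of order at most 4 persist, and (A2) and (A3) follow. The bounds on $\nabla^2W$ and $\partial_t\nabla W$ show that $\nabla W$ is Lipschitz near $\Gamma$.

If the times of $p$ and $q$ differ by at most $(T-t)/2$, Taylor's formula gives the estimate in (A4). Otherwise $\|q-p\|^2\ge(T-t)/2$, and the estimate follows from the bounds of order at most 2. ∎

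*Proof of Lemma 3.1.* Let $F$ be the convex function with $F(-\infty)=F'(-\infty)=0$ and

$$F''(y)=6c_0^{-3}\gamma(y^-)\mathbf 1_{\{y\le K+1\}}.$$

It is finite because $\int_0^\infty u\gamma(u)\,du=\frac12\mathrm E\xi^4\Omega$. For $M\ge K+1$, define $f$ by $f=F$ on $(-\infty,M]$ and

$$f''=F''-M^{-1}F'(K+1)\mathbf 1_{[M,2M]}.$$

Then $f$ is bounded and nondecreasing, and it is constant on $[2M,\infty)$. We split $\mathrm Ef(y+U)-f(y)$ into the linear term and the Taylor remainders of the convex and concave parts.

The convex remainder is nonnegative. Since $F''$ is nondecreasing on $(-\infty,K+1]$, its mean is at least $3\gamma(y^-)$ if $y\le K$ and $\mathrm P(U\ge c_0)\ge c_0$.

The concave remainder vanishes unless $|U|\ge d_y$, where $d_y\ge y^-$ is the distance from $y$ to $[M,2M]$. Its mean is therefore at least $-C\gamma(d_y)/M$, with $C$ independent of $M$.

For $y\le0$ we have $f'(y)=6c_0^{-3}\mathrm E[\xi^2\Omega(\xi+y)^+]$. By the Cauchy–Schwarz inequality, and trivially for $y>0$,

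$$f'(y)^2\le C\bar\gamma(y)\gamma(y^-)\mathbf 1_{\{y\le2M\}}.$$

Hence, for any $\vartheta>0$, the linear term satisfies

$$|f'(y)\,\mathrm EU|\le\vartheta\gamma(y^-)\mathbf 1_{\{y\le2M\}}+C_\vartheta\bar\gamma(y)(\mathrm EU)^2.$$

For large $M$ and small $\vartheta$, the total loss $C\gamma(d_y)/M+\vartheta\gamma(y^-)\mathbf 1_{\{y\le2M\}}$ is at most $\min\{2\gamma(y^-),\lambda\}$. It is also at most $C_M\bar\gamma(y)y^{-2}$. Both assertions follow. ∎

*Proof of Lemma 3.5.* Put

$$y_n=y_0+\nu\cdot S_n,\qquad d_n=D(Z_n)-\Psi_\eta(y_n),\qquad M_n=\max_{k\le n}(|S_k|^2+k).$$

Boundedness of $\nabla^2\varphi$ and $\varphi_t$ implies that $\nabla\varphi$ is Lipschitz. In the box $\{|S_n|\le2L,\ n\le L^2\}$, we therefore have $\|Z_n-p\|\le4\beta L$, $\|Z_n-p\|\le4/L$, and

$$|Y_n-m-y_n|\le C\beta|S_n|+C\varepsilon(|S_n|^2+n)\le C.\tag{A.1}$$

Take $L_0$ so large that (3.12) and Lemma 3.4 apply throughout the box. Then

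$$|Q(Z_n)-y_n^2|\le C\beta L(1+y_n^2)+C\varepsilon(|S_n|^2+n)(1+|y_n|).\tag{A.2}$$

By (A.1) and Lemma 3.4, we can choose $K_1\ge|y_0|$ so that, in the box, both problems stop when $y_n>K_1$ and both continue when $y_n<-K_1$. The bound $\chi\le C$ for $\eta=0$ follows from (A.1), (3.12) and Lemma 3.3(a). Define

$$\tau=\inf\{n:y_n>K_1\},\qquad\sigma=\tau\wedge L^2\wedge\inf\{n:|S_n|>L\}.$$

Lemma 3.2 gives $\mathrm E\sigma\le CL$. Doob's inequality and Wald's identity then give $\mathrm EM_\sigma\le CL$.

For $n<\sigma$, Lemma 3.4 and (3.8) show that

$$D(Z_n)=\min\{Q(Z_n),\ \Pi D(Z_n)+O(\varepsilon/L)\}.$$

The errors have expected sum $O(\varepsilon)$ up to time $\sigma$. Also

$$\Lambda_\delta(q)-\Lambda(y_0-\eta)=Q(q)-y_0^2-\mathrm Ed_1+O(\varepsilon).\tag{A.3}$$

Up to these errors, $d_n$, $n\ge1$, is a submartingale until $\sigma$ or until the stationary problem stops. If that problem stops at $n<\sigma$, then $|y_n|\le K_1$ and $d_n\le Q(Z_n)-y_n^2$. Likewise, $d_n$ is a supermartingale until $\sigma$ or until $v_\delta(Z_n)=g(Z_n)$. If the latter happens at $n<\sigma$, then $|y_n|\le K_1$ and $d_n\ge Q(Z_n)-y_n^2$. Optional stopping and (A.2) now give

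$$|\mathrm Ed_1|\le C\beta L+C\varepsilon\,\mathrm EM_\sigma+\mathrm E|d_\sigma|\le C\beta L+\mathrm E|d_\sigma|.\tag{A.4}$$

We bound $\mathrm E|d_\sigma|$ on three events.

*Case 1: $|X_\sigma|>L$.* Then $|d_\sigma|\le C\xi_\sigma^2\Omega_\sigma$, by (3.12) and $|\Psi_\eta(y)|\le C(1+y^2)$. By Wald's identity, the contribution is at most $C\gamma(L)\,\mathrm E\sigma\le CL\gamma(L)$.

*Case 2: $|X_\sigma|\le L$ and $\sigma<\tau$.* The walk is in the box and $y_\sigma\le K_1$, so $|d_\sigma|\le\chi$. Moreover $M_\sigma\ge L^2$, which has probability at most $C/L$. The contribution is at most $C\chi/L$.

*Case 3: $|X_\sigma|\le L$ and $\sigma=\tau$.* Both problems stop, so $d_\sigma=Q(Z_\sigma)-y_\sigma^2$. Here $1+|y_\sigma|\le C\xi_\tau$ and $\varepsilon|X_\sigma|\le\beta L$. Hence (A.2) gives

$$|d_\sigma|\le C\xi_\tau^2(\beta L+\varepsilon M_{\sigma-1}).$$

By Lemma 3.2 and the Markov property, the conditional mean of $\xi_\tau^2$ given $X_1,\dots,X_n$ is at most $C$ on $\{n<\sigma\}$. Therefore

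$$\mathrm E[\xi_\tau^2M_{\sigma-1}]=\sum_{n\ge1}\mathrm E[(M_n-M_{n-1})\,\xi_\tau^2;\ n<\sigma]\le C\,\mathrm EM_\sigma\le CL.$$

The contribution is thus at most $C\beta L$.

Combining the three cases with (A.2)–(A.4) proves (3.13). ∎
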